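# Exact rate exponents for Halpern-type algorithms with freely varying weights, with applications to the split feasibility problem and maximal monotone operators

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate the last iterate of an anchored simultaneous algorithm for consistent problems in Hilbert spaces, when each weight may vary arbitrarily within a factor $K$. No error bound is assumed. Let the anchor coefficients be $\alpha/(n+1)$ with $0\le\alpha<1$. For metric projections, the weighted sum of squared distances to the sets after $N$ steps is $O(N^{-4\sqrt K/(1+\sqrt K)^2})$. For proximal mappings, the corresponding Moreau envelope gap is $O(N^{-2/(K+1)})$. For every $K>1$, both exponents are exact in the worst case over the dimension and the number of mappings. For the resolvents of two maximal monotone operators, there is no rate that is uniform in the operators. The estimates also give polynomial rates for the two-operator split feasibility algorithm of Huang and Hong and for almost cyclic projections.

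**MSC:** 47H09; 47J25; 65K05; 90C25

**Keywords:** Halpern iteration; variable weights; last iterate; split feasibility problem; maximal monotone operator; minimization problem

## 1 Introduction

All Hilbert spaces below are real. We write $I$ for the identity, $P_C$ for the metric projection onto a nonempty closed convex set $C$, and $J^A=(I+A)^{-1}$ for the resolvent of a maximal monotone operator $A$.

The split feasibility problem (SFP) of Censor and Elfving [1] asks for $x\in C$ with $Ax\in Q$, where $C,Q$ are closed and convex and $A$ is bounded and linear. Byrne's *CQ* algorithm [2] iterates the operator

$$P_C\big(I-\gamma A^*(I-P_Q)A\big).\tag{1}$$

Several constraints $A_ix\in Q_i$ can be handled together by weighting them, *cf.* [3].

Building on Halpern [4] and on Wang and Cui [5], Huang and Hong [6] studied the algorithm

$$x_{n+1}=a_nu+b_nS_nx_n+c_nT_nx_n+d_ne_n\tag{2}$$

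for averaged mappings $S_n,T_n$. Their strong convergence theorem covers the SFP, the zero point problem, the minimization problem and the equilibrium problem at once. It asks only that the weights $b_n,c_n$ stay away from zero, and it does not restrict how they change from step to step. The same freedom is traditional for projection methods, *cf.* [7, 8].

How fast do such algorithms solve the problem? Rates are available when one fixed operator is iterated, *cf.* [9–11]. They are also available when the problem satisfies an error bound, *cf.* [12, 13]. For the multi-parameter proximal point algorithm there are rates of metastability [14]. With varying weights and no error bound, it is easy to see that *some* iterate is good. However, the residual need not decrease, and we know of no earlier rate for the last iterate in this setting.

We consider the iteration

$$x_{n+1}=a_nu+(1-a_n)\sum_{i=1}^m w_{i,n}T_ix_n,\qquad n\ge0,\tag{3}$$

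where $a_n\in[0,1]$ and the $T_i$ have a common fixed point $p$. The weights are called *$K$-bounded* if there are $\omega_i>0$ such that

$$\sum_i w_{i,n}=1,\qquad \omega_i\le w_{i,n}\le K\omega_i\qquad\text{for all } i,n.$$

For $N\ge2$, put

$$R=\max\{\|x_0-p\|,\|u-p\|\},\qquad \bar a_N=\max\Big\{\frac2N,\ \max_{N/2\le n<N}a_n\Big\},\qquad \Gamma(K)=\frac{4\sqrt K}{(1+\sqrt K)^2}.$$

We say that $\{a_n\}$ has *power type $\tau$* if $a_n=\alpha(n+1)^{-\tau}$, where either $0<\alpha<1$ and $0<\tau\le1$, or $\alpha=0$ and $\tau=1$. In that case $\bar a_N$ has order $N^{-\tau}$.

We shall prove the following for $K$-bounded weights.

(i) *If $T_i=P_{C_i}$, then $\sum_i\omega_i\operatorname{dist}(x_N,C_i)^2\le5000\,R^2\,\bar a_N^{\Gamma(K)}$.*

(ii) *If the $T_i$ are proximal mappings, then the weighted Moreau envelope gap at $x_N$ is at most $100\,R^2\,\bar a_N^{2/(K+1)}$.*

(iii) *For $K>1$ and anchors of power type, neither exponent can be increased. Each larger exponent fails for some fixed number of mappings, on problems of dimension $O(\log N)$.*

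(iv) *For $K>1$ and anchors of power type, the residuals of two resolvents have no rate of convergence that is uniform in the operators.*

Thus the problems unified in [6] have three different worst-case exponents: $\Gamma(K)$, $2/(K+1)$ and $0$. We do not determine the exact exponent for a prescribed number of projections or proximal mappings. For the two *CQ* operators of [6], we prove a polynomial rate and show that its exponent must tend to zero with the lower bound on the weights.

Our upper bounds compare the iterate with a moving average of earlier iterates. This device is due to Zamani and Glineur [15], and it was used for stochastic gradient descent in [16]. To reach $\Gamma(K)$ for adversarial weights, we also average each residual separately and include the preceding weights in the Lyapunov function. The lower bounds first prescribe an orbit and then fit a problem to it, as in convex interpolation [17]. Moving a vector along a chain of directions by switching operators is in the spirit of [18].

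Section 3 contains the general estimates and the proof of their sharpness. Section 4 applies them to the particular problems.

## 2 Preliminaries

We use the standard facts below, for which we refer to [19]. Projections and resolvents are firmly nonexpansive, and a point $y\in C$ equals $P_Cx$ if and only if

$$\langle x-y,z-y\rangle\le0,\qquad\forall z\in C.\tag{4}$$

Applying (4) to $P_Cz$ gives the first lemma.

**Lemma 2.1** *For all $x,z$, one has $\langle x-P_Cx,\,z-P_Cx\rangle\le\operatorname{dist}(x,C)\operatorname{dist}(z,C)$.*

**Lemma 2.2** [19] *Let $f$ be proper, convex and lower semicontinuous, and suppose that it has a minimizer. The Moreau envelope gap*

$$\phi(x)=\min_y\Big\{f(y)+\tfrac12\|x-y\|^2\Big\}-\min f$$

*is convex and nonnegative, and it vanishes exactly at the minimizers of $f$. Its gradient is the nonexpansive mapping $I-\operatorname{prox}_f$, where $\operatorname{prox}_f=J^{\partial f}$.*

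If $f$ is the indicator function of $C$, then $\operatorname{prox}_f=P_C$ and $\phi=\frac12\operatorname{dist}(\cdot,C)^2$. When $T_i=\operatorname{prox}_{f_i}$ in (3), we write

$$\Phi=\sum_i\omega_i\phi_i,\qquad\Phi_n=\sum_iw_{i,n}\phi_i,\qquad\text{so that}\qquad \sum_iw_{i,n}T_i=I-\nabla\Phi_n.\tag{5}$$

**Lemma 2.3** *Let $\Psi\ge0$ be convex with nonexpansive gradient, and let $y=x-\nabla\Psi(x)$. Then*

(a) *$\|y-z\|^2\le\|x-z\|^2-2\Psi(y)+2\Psi(z)$ for all $z$;*

(b) *$\sqrt{2\Psi}$ is $1$-Lipschitz.*

*Proof* The descent inequality $\Psi(z)\le\Psi(x)+\langle\nabla\Psi(x),z-x\rangle+\frac12\|z-x\|^2$, taken at $z=y$, gives $\|\nabla\Psi(x)\|^2\le2\Psi(x)-2\Psi(y)$. Expanding $\|y-z\|^2$ and using convexity yields (a). Inserting $\|\nabla\Psi(x)\|\le\sqrt{2\Psi(x)}$ in the descent inequality yields (b). □

## 3 Convergence rate theorems

The exponent $\Gamma(K)$ comes from the following elementary inequality.

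**Lemma 3.1** *Let $k=\sqrt K\ge1$, $\sigma_1>0$ and $0\le\sigma_2\le\sigma_1$. Put*

$$\sigma=\sigma_1+\sigma_2,\qquad\beta=\frac{(1+k)^2}{\sigma},\qquad\psi=\frac{\sigma_2}{\sigma_1K+\sigma_2}.$$

*Then $\psi K\le1$, and*

$$\frac{(t+k)^2}{\sigma_1t+\sigma_2t'}\le\beta\big(1+\psi(t-t')\big),\qquad\forall t,t'\in[1,K].$$

*Proof* The first assertion is clear. The left side of the second is convex in $(t,t')$ and the right side is affine, so it suffices to check the four corners. Equality holds at $(1,1)$, $(K,K)$ and $(K,1)$. At $(1,K)$, the left side equals

$$\beta\Big(1-\frac{\sigma_2(K-1)}{\sigma_1+\sigma_2K}\Big),$$

and $\sigma_1+\sigma_2K\le\sigma_1K+\sigma_2$. □

**Theorem 3.2** *Let $C$ be a convex subset of a Hilbert space, and let $d_1,\dots,d_m:C\to[0,\infty)$ be convex functions vanishing at $p\in C$. Let $\sigma_1,\sigma_2$ be as in Lemma 3.1, with $\sigma\le2$. Let $x_n,y_n\in C$, $t_{i,n}\in[1,K]$ and $r_{i,n}\ge d_i(x_n)$, where $r_{i,n}=d_i(x_n)$ if $\sigma_2>0$. Suppose that, for all $n$ and all $z,z'\in C$,*

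$$\sum_it_{i,n}|d_i(z)-d_i(z')|^2\le2\|z-z'\|^2,\tag{6}$$

$$\|y_n-z\|^2\le\|x_n-z\|^2-\sum_it_{i,n}\big[\sigma_1r_{i,n}^2+\sigma_2d_i(y_n)^2-2r_{i,n}d_i(z)\big].\tag{7}$$

*Then, with $c=\sigma\Gamma(K)/4$, one has for every $N\ge1$*

$$\Big(\sum_id_i(x_N)^2\Big)^{1/2}\le10\Big(\frac{\|x_0-p\|}{N^{c}}+\sum_{n=0}^{N-1}\frac{\|x_{n+1}-y_n\|}{(N-n)^{c}}\Big).\tag{8}$$

*Proof* We have $c\le\frac12$, $\beta\ge2$ and $\beta c=k$. Put $h_n=N-n+7$ and $\mu_n=c/h_n$. Starting from $z_0=p$ and $\zeta_{i,0}=0$, define

$$z_{n+1}=(1-\mu_n)z_n+\mu_nx_n,\qquad\zeta_{i,n+1}=(1-\mu_n)\zeta_{i,n}+\mu_nr_{i,n}.$$

By convexity, $d_i(z_n)\le\zeta_{i,n}$. Set $t_{i,-1}=1$ and

$$V_n(x)=\|x-z_n\|^2+\sum_i\big[\sigma_2t_{i,n-1}d_i(x)^2+\beta(h_n-\psi t_{i,n-1})\zeta_{i,n}^2\big].$$

Fix $n<N$, and write $h=h_n\ge8$ and $\mu=\mu_n\le\frac1{16}$. In the $i$th summand, write $t=t_{i,n}$, $t'=t_{i,n-1}$, $r=r_{i,n}$ and $\zeta=\zeta_{i,n+1}$. Inequality (7) with $z=z_{n+1}$ gives

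$$V_{n+1}(y_n)\le(1-\mu)^2\|x_n-z_n\|^2+\sum_i\big[-\sigma_1tr^2+2tr\zeta+\beta(h-1-\psi t)\zeta^2\big].$$

Since $(1-\mu)\zeta_{i,n}=\zeta-\mu r$ and $\beta h\mu=k$, we also have

$$(1-\mu)^2V_n(x_n)\ge(1-\mu)^2\|x_n-z_n\|^2+\sum_i\big[(1-\mu)^2\sigma_2t'r^2+\beta(h-\psi t')\zeta^2-2kr\zeta\big].$$

Subtract, maximize over $r$, and apply Lemma 3.1. This yields

$$\begin{aligned}
V_{n+1}(y_n)-(1-\mu)^2V_n(x_n)
&\le\sum_i\big[-(1-\mu)^2(\sigma_1t+\sigma_2t')r^2+2(t+k)r\zeta-\beta(1+\psi(t-t'))\zeta^2\big]\\
&\le2\big((1-\mu)^{-2}-1\big)\,\beta\sum_i\zeta^2\\
&\le\frac3h\cdot\frac{V_{n+1}(y_n)}{h-2}\le\frac4{h^2}V_{n+1}(y_n).
\end{aligned}$$

Here we used $(1-\mu)^{-2}-1\le3\mu$. By (6), $\sigma_2\le1$ and Minkowski's inequality, it follows that

$$\sqrt{V_{n+1}(x_{n+1})}\le\frac{1-c/h_n}{\sqrt{1-4/h_n^2}}\sqrt{V_n(x_n)}+\sqrt3\,\|x_{n+1}-y_n\|.\tag{9}$$

Moreover,

$$\prod_{h\ge8}\Big(1-\frac4{h^2}\Big)=\frac7{12},\qquad\prod_{n=j}^{N-1}\Big(1-\frac c{h_n}\Big)\le\Big(\frac8{N-j+8}\Big)^c.$$

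At the two ends, (6) gives $V_0(x_0)\le3\|x_0-p\|^2$ and

$$\Big(\sum_id_i(x_N)^2\Big)^{1/2}\le\sqrt2\,\|x_N-z_N\|+\Big(\sum_i\zeta_{i,N}^2\Big)^{1/2}\le\sqrt{\tfrac{25}{12}V_N(x_N)}.$$

Iterating (9) now proves (8), because $\frac{25}{12}\cdot3\cdot\frac{12}7\cdot8<100$. □

**Corollary 3.3** *In Theorem 3.2, suppose that $x_{n+1}=a_nu_n+(1-a_n)y_n$, where $a_n\in[0,1]$ and $u_n\in C$. If $x_0$ and all $u_n$ lie within distance $R$ of $p$, then*

$$\sum_id_i(x_N)^2\le5000\,R^2\,\bar a_N^{\,\sigma\Gamma(K)/2},\qquad N\ge2.$$

*Proof* Taking $z=p$ in (7) shows inductively that $\|y_n-p\|\le\|x_n-p\|\le R$. Hence $\|x_{n+1}-y_n\|\le2Ra_n$. Apply (8) to the last $h=\lfloor1/\bar a_N\rfloor\le N/2$ steps. Since $\sum_{j\le h}j^{-c}\le2h^{1-c}$, its right side is at most $50Rh^{-c}\le50R(2\bar a_N)^c$. □

The square root of a smooth convex function need not be convex, so general convex functions require a different estimate.

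**Theorem 3.4** *Let $\Phi$ and $\Phi_n$ be convex functions on a Hilbert space, with nonexpansive gradients. Suppose that $0\le\Phi\le\Phi_n\le K\Phi$, where $K\ge1$, and that $\Phi(p)=0$. If $y_n=x_n-\nabla\Phi_n(x_n)$ and $x_{n+1}=a_nu+(1-a_n)y_n$ with $a_n\in[0,1]$, then*

$$\Phi(x_N)\le100\,R^2\,\bar a_N^{\,2/(K+1)},\qquad N\ge2.$$

*Proof* Put $c=1/(K+1)$, $h_n=N-n+1$ and $\mu_n=c/h_n$. Define $z_0=p$, $z_{n+1}=(1-\mu_n)z_n+\mu_ny_n$ and

$$V_n(x)=\|x-z_n\|^2+2(K+1)h_n\Phi(z_n).$$

Write $h=h_n$ and $\mu=\mu_n$. Lemma 2.3(a) and convexity give

$$\begin{aligned}V_{n+1}(y_n)\le{}&(1-\mu)^2\big[\|x_n-z_n\|^2-2\Phi(y_n)+2K\Phi(z_n)\big]\\&+2(K+1)(h-1)\big[(1-\mu)\Phi(z_n)+\mu\Phi(y_n)\big].\end{aligned}$$

The right side is at most $(1-\mu)^2V_n(x_n)$, because

$$(K+1)(h-1)\mu=1-\tfrac1h\le(1-\mu)^2,\qquad(1-\mu)K+(K+1)(h-1)\le(1-\mu)(K+1)h.$$

Therefore $\sqrt{V_{n+1}(x_{n+1})}\le(1-c/h_n)\sqrt{V_n(x_n)}+\|x_{n+1}-y_n\|$. We also have $\prod_{n=j}^{N-1}(1-c/h_n)\le(2/(N-j+2))^c$, and $\Phi(x_N)\le V_N(x_N)$ by Lemma 2.3(b). So (8) holds with $\sqrt{2\Phi(x_N)}$ on the left and with $2$ in place of $10$. The argument of Corollary 3.3 finishes the proof. □

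We next show that both exponents are exact. The worst orbits follow a self-similar curve, whose parameter $h$ is essentially the number of steps remaining.

**Lemma 3.5** *Let $0<\eta<1$, $\nu>0$ and $0<\theta<\eta/(\eta+2\nu)$. There are a constant $L_0$ and a $C^1$ curve $Y$ from $(0,\infty)$ into a Hilbert space such that, for all $h,s>0$,*

$$\|Y(h)\|\le L_0h^{\eta/2},\qquad\|Y'(h)\|\le L_0h^{\eta/2-1},\qquad|\langle Y'(h),Y(s)\rangle|\le L_0h^{\eta-1},\tag{10}$$

$$\langle Y'(h),Y(s)-Y(h)\rangle\le h^{\eta-1}\big((h/s)^\nu-\theta\big).\tag{11}$$

*Proof* Put $a=\eta/2$, $b=a+\nu$ and

$$\rho_0(t)=\frac1{a+b}\Big(e^{-b|t|}-\frac ab\,e^{-a|t|}\Big),\qquad\kappa_0=\frac{2a^2}{b(a+b)}<1.$$

The Fourier transform of $\rho_0$ is a positive multiple of $\frac{b^2}{b^2+\xi^2}-\frac{a^2}{a^2+\xi^2}\ge0$. The function $a\rho_0-\rho_0'$ equals $e^{-bt}-\kappa_0e^{-at}$ for $t>0$, and it equals $\frac{a-b}{a+b}e^{bt}$ for $t<0$. Hence, for $t\ne0$,

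$$a\rho_0-\rho_0'\le e^{-bt}-\kappa_0e^{-at},\qquad|a\rho_0-\rho_0'|\le2e^{-at}.$$

Let $\rho$ be $e^{-\epsilon b^2/2}$ times the convolution of $\rho_0$ with the centered Gaussian density of variance $\epsilon$. The last two inequalities then hold for $\rho$, with $\kappa_0$ replaced by $\kappa_\epsilon=\kappa_0e^{\epsilon(a^2-b^2)/2}$. As $\epsilon\to0$,

$$\kappa_\epsilon+a\rho(0)\to\kappa_0+a\rho_0(0)=\frac ab=\frac{\eta}{\eta+2\nu}.$$

Fix $\epsilon>0$ such that $\kappa_\epsilon+a\rho(0)\ge\theta$.

We can write $\rho(t)=\int e^{\mathrm i\xi t}\,d\mu(\xi)$, where $\mu$ is an even positive measure with all moments finite. Define $Y(h)(\xi)=h^{a+\mathrm i\xi}$ in $L^2(\mu;\mathbb C)$, regarded as a real Hilbert space. The first two bounds in (10) are immediate. With $t=\log(s/h)$, we have $\langle Y(h),Y(s)\rangle=(hs)^a\rho(t)$, and so

$$\langle Y'(h),Y(s)\rangle=h^{\eta-1}e^{at}\big(a\rho(t)-\rho'(t)\big).$$

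This gives the third bound in (10). Since $\rho'(0)=0$, it also gives (11). □

We now divide time into phases. Let $\{a_n\}$ have power type $\tau$. Let $0<\delta<\frac18$, let $h_*\ge1/\delta$ be an integer, and let $N$ be large. Put $H=N+h_*$ if $\alpha=0$, and $H=\lfloor\delta N^\tau\rfloor$ if $\alpha>0$. Define

$$h_0=h_1=H,\qquad h_{j+1}=h_j-\lceil\delta h_j\rceil\quad(j\ge1),$$

and let $M$ be the last index with $h_M\ge h_*$. Put $n_0=0$ and $n_j=N+h_*-h_j$ for $1\le j\le M+1$. The $j$th *phase* is $I_j=\{n:n_j\le n<n_{j+1}\}$.

Then $N\in I_M$, $h_M\le2h_*$ and $M=O(\log N)$. The phase $I_0$ is empty when $\alpha=0$. Furthermore,

$$1-2\delta\le h_{j+1}/h_j\le1-\delta\quad(1\le j\le M),\qquad\sum_{n_1\le n<n_{M+1}}a_n\le2\delta.\tag{12}$$

For $0\le j,l\le M$, write $F_j=h_j^{\eta-1}$ and $\xi_{jl}=(h_j/h_l)^\nu$.

**Lemma 3.6** *Let $\eta,\nu,\theta$ be as in Lemma 3.5. There is $L\ge1$, depending only on these three numbers, such that the following holds for all sufficiently small $\delta$. In a Euclidean space $\mathcal Y$ of dimension at most $M+2$, there are vectors $v_j$, $y_n$ and $p'$ with*

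$$v_0=y_0=0,\qquad y_{n+1}=(1-a_n)(y_n-v_j)\quad(n\in I_j),$$

*such that*

(a) *$\|v_j\|^2\le LF_j/h_j$ and $\|p'\|^2\le LH^\eta$;*

(b) *$\sum_{n\in I_j}|\langle v_j,y_{n+1}-y_n\rangle|\le L\delta F_j$;*

(c) *$\langle v_j,y_{n'}-y_n\rangle\le F_j(\min\{\xi_{jl},L\}-\theta)$ for $n\in I_j$ and $n'\in I_l$;*

(d) *$\langle v_j,p'-y_n\rangle\le-\theta F_j$ for $n\in I_j$ and $j\ge1$.*

*Proof* Choose $\theta'\in(\theta,\eta/(\eta+2\nu))$, and take the curve $Y$ of Lemma 3.5 for $\theta'$. Implied constants in this proof depend only on $\eta,\nu,\theta$. Put $p'=Y(\Lambda H)-Y(H)$, where $\Lambda^{-\nu}=(\theta'-\theta)/2$.

For $n_1\le n\le n_{M+1}$, let $\pi_n=\prod_{n_1\le i<n}(1-a_i)$. By (12), $\pi_n\in[1-2\delta,1]$. For $j\ge1$, define

$$v_j=\frac{Y(h_j)-Y(h_{j+1})}{\sum_{n\in I_j}\pi_n^{-1}}.$$

Thus $v_j$ is $1+O(\delta)$ times the mean of $Y'$ over $[h_{j+1},h_j]$, and (a) follows from (10).

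The recursion gives $y_n=0$ for $n\le n_1$. Afterwards it reads $y_{n+1}/\pi_{n+1}=y_n/\pi_n-v_j/\pi_n$. Consequently, for $n\in I_j$ and $j\ge1$, the point $\hat y_n=Y(H)+y_n/\pi_n$ lies on the segment from $Y(h_j)$ to $Y(h_{j+1})$. On $I_0$, put $\hat y_n=Y(H)$.

By the third bound in (10), $|\langle v_j,y_{n'}\rangle|=O(F_j)$ for all $n'$. Since

$$|\langle v_j,y_{n+1}-y_n\rangle|\le a_n|\langle v_j,y_n\rangle|+\|v_j\|^2\qquad(n\in I_j),$$

assertion (b) follows from (a) and (12). The same bound in (10) shows that, for $n\in I_j$,

$$\langle v_j,y_{n'}-y_n\rangle=\langle v_j,\hat y_{n'}-\hat y_n\rangle+O(\delta F_j).$$

By (10), we may replace $(h/s)^\nu$ in (11) by its minimum with $2L_0+1$. Average this inequality over $h\in[h_{j+1},h_j]$, noting that $\|Y(h)-\hat y_n\|=O(\delta h_j^{\eta/2})$. For $n\in I_j$, $j\ge1$ and every $s>0$, we obtain

$$\langle v_j,Y(s)-\hat y_n\rangle\le F_j\big(\min\{(h_j/s)^\nu,2L_0+1\}-\theta'+O(\delta)\big).$$

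For small $\delta$, a convex combination of the cases $s=h_l$ and $s=h_{l+1}$ gives (c), and the case $s=\Lambda H$ gives (d). For $j=0$, assertion (c) holds because $v_0=0$ and $\xi_{0l}\ge1$. □

**Theorem 3.7** *Let $K>1$, and let $\{a_n\}$ have power type $\tau$.*

(a) *Let $\Gamma(K)<\eta<1$. There are $m\in\mathbb N$ and $c_0>0$ with the following property. For every large $N$, there are $m$ polyhedra with a common point $p$ in a Euclidean space of dimension $O(\log N)$, points $x_0,u$ with $R>0$, and $K$-bounded weights, such that algorithm (3) for the projections onto these polyhedra satisfies*

$$\Phi(x_N)\ge c_0R^2N^{-\tau\eta},$$

*where $\Phi$ is given by (5).*

(b) *Let $2/(K+1)<\eta<1$. The same conclusion holds with the projections replaced by the proximal mappings of $m$ proper lower semicontinuous convex functions with a common minimizer $p$.*

*Proof* **Step 1: Parameters.** In case (a), put $\nu=(1-\eta)/2$ and choose $K_0\in(1,K)$ with $\theta_0:=\Gamma(K_0)<\eta$. In case (b), put $\nu=1-\eta$ and $\theta_0=1/K$. In both cases we can choose $\theta\in(\theta_0,\eta/(\eta+2\nu))$.

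Let $\varepsilon=(\theta-\theta_0)/3$, apply Lemma 3.6, and put

$$\lambda_n=1+\frac{\langle v_j,y_n-y_{n_j}\rangle}{\theta_0F_j},\qquad n\in I_j.$$

By Lemma 3.6(b), $|\lambda_n-1|\le L\delta/\theta_0$. Fix $\delta$ so small that $(L+1)|\lambda_n-1|\le\varepsilon$ and, in case (a), $K_0\lambda_n/\lambda_{n'}\le K$ for all $n,n'$. By (12), we can then fix $q\in\mathbb N$ such that

$$|j-l|\ge q\quad\Longrightarrow\quad\xi_{jl}\le\varepsilon\ \text{ or }\ \xi_{jl}\ge L/\theta_0.\tag{13}$$

Congruences below are modulo $q$. We shall fix a small $\omega>0$ next and $h_*$ last. Implied constants are independent of $h_*$ and $N$.

**Step 2: The mappings with varying weights.** We construct a Euclidean space $\mathcal E$ and vectors $E_j,D_j,J_j\in\mathcal E$, with nonnegative coordinates and norms $O(\sqrt{F_j})$, such that

$$\begin{gathered}\langle J_j,E_j\rangle=\theta_0F_j,\qquad\langle J_j,D_j+2J_j\rangle\le\varepsilon F_j,\\
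\langle J_j,E_l\rangle\ge F_j\big(\min\{\xi_{jl},L\}-\varepsilon\big)\quad(l\ne j).\end{gathered}\tag{14}$$

We also construct convex functions $f_1,\dots,f_{m'}$ on $\mathcal E$, each minimized at $0$, and positive weights $w_{i,n}\le 2K\omega$, each varying by a factor of at most $K$. With $G_n=\lambda_nE_j+D_j$, they will satisfy

$$\sum_{i=1}^{m'}w_{i,n}\big(G_n-\operatorname{prox}_{f_i}G_n\big)=J_j,\qquad n\in I_j.\tag{15}$$

*Case* (a). Let $m'=2^q$, and index the coordinates of $\mathcal E=\mathbb R^{m'}$ by the sign vectors $i\in\{-1,1\}^{\mathbb Z/q\mathbb Z}$. Let $\chi_j(i)$ be the entry of $i$ at position $j$. With $k=\sqrt{K_0}$ and $\kappa=(k-1)/(k+1)$, put

$$E_j=\sqrt{\frac{F_j}{\omega m'}}\,(1-\kappa\chi_j),\qquad J_j=\sqrt{\frac{\omega F_j}{m'}}\,(1+\kappa\chi_j),\qquad D_j=0.$$

Let $f_i$ be the indicator function of the hyperplane where the $i$th coordinate vanishes. Put $w_{i,n}=\omega k^{\chi_j(i)}/\lambda_n$ for $n\in I_j$. Then (15) holds.

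Here $\xi_{jl}=\sqrt{F_l/F_j}$ and $1-\kappa^2=\theta_0$. So $\langle J_j,E_l\rangle$ equals $F_j\xi_{jl}$ if $l\not\equiv j$, and it equals $\theta_0F_j\xi_{jl}$ if $l\equiv j$. Also $\|J_j\|^2\le2\omega F_j$. Together with (13), this gives (14) for small $\omega$.

*Case* (b). Let $m'=q$, and let $\mathcal E=\mathbb R^{M+1}$ have the standard basis $e_0,\dots,e_M$. Put

$$f_i(z)=\sum_{l\equiv i}\sqrt{F_l}\,|z_l|.$$

For $n\in I_j$, let $w_{i,n}=\omega$ if $i\equiv j$, and $w_{i,n}=K\omega$ otherwise. Now $\xi_{jl}=F_l/F_j$. Define

$$E_j=\frac{\sqrt{F_j}}{K\omega}\,e_j,\qquad D_j=\sum_l\sqrt{F_l}\,\min\{1,KL/\xi_{jl}\}\,e_l.$$

Obtain $J_j$ from $D_j$ by multiplying the $l$th coordinate by $\omega$ if $l\equiv j$, and by $K\omega$ otherwise. The mapping $I-\operatorname{prox}_{f_i}$ truncates each coordinate $l\equiv i$ to $[-\sqrt{F_l},\sqrt{F_l}]$ and sets the other coordinates to zero. Hence (15) holds.

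The product $\langle J_j,E_l\rangle$ equals $F_j\min\{\xi_{jl},KL\}$ if $l\not\equiv j$, and it equals $1/K$ times this number if $l\equiv j$. By (12),

$$\|D_j\|^2=F_j\sum_l\min\{\xi_{jl},(KL)^2/\xi_{jl}\}=O(F_j),$$

with a constant independent of $\omega$. So (13) again gives (14) for small $\omega$.

In both cases, we take $\omega$ so small that $\frac12-\sum_iw_{i,n}$ is also positive and varies by a factor of at most $K$.

**Step 3: A polytope that guides the orbit.** We work in $\mathcal Y\times\mathcal E\times\mathbb R$. Put $U=0$ if $\alpha=0$, and $U=\sqrt{2F_0/a_N}$ otherwise. Define

$$g_0=\tfrac12a_0U,\qquad g_{n+1}=\tfrac12\big(a_nU+(1-a_n)g_n\big).$$

Then $g_n\ge a_NU/2$ for $n\le N$. Since $a_{N-i}\le(i+1)a_N$, we also have $g_N=O(a_NU)$, which tends to $0$ as $N\to\infty$. For $n\in I_j$, put

$$X_n=(y_n,\,G_n+2J_j,\,0),\qquad Z_n=(v_j,\,-J_j,\,g_n).$$

Let $p=(p',0,-U)$ and $C_0=\operatorname{conv}\{p,X_0,\dots,X_N\}$. We claim that

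$$\langle Z_n,X-X_n\rangle\le0,\qquad\forall X\in C_0,\ n\le N.\tag{16}$$

It suffices to check the generating points. Let $n\in I_j$ and $n'\in I_l$. If $l=j$, then

$$\langle Z_n,X_{n'}-X_n\rangle=\langle v_j,y_{n'}-y_n\rangle-(\lambda_{n'}-\lambda_n)\theta_0F_j=0.$$

If $l\ne j$, write $\xi=\min\{\xi_{jl},L\}$. Lemma 3.6(c), (14) and the nonnegativity of all coordinates give

$$\frac{\langle Z_n,X_{n'}-X_n\rangle}{F_j}\le\xi-\theta-\lambda_{n'}(\xi-\varepsilon)+\lambda_n\theta_0+\varepsilon\le\theta_0-\theta+3\varepsilon=0.$$

For the remaining point $p$, we have

$$\langle Z_n,p-X_n\rangle\le\langle v_j,p'-y_n\rangle+(\lambda_n\theta_0+\varepsilon)F_j-g_nU.$$

If $j\ge1$, this is nonpositive by Lemma 3.6(d). If $j=0$, then $\alpha>0$, $v_0=0$ and $g_nU\ge F_0$, so it is again nonpositive. This proves (16).

**Step 4: The actual orbit.** Let the $f_i$ act on the middle component. We run (3) with the following $m=m'+2$ mappings:

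- $P_{C_0}$, with weight $\frac12$;
- $\operatorname{prox}_{f_i}$, with weight $w_{i,n}$;
- the projection onto the whole space, with the remaining weight.

The weights are kept constant from time $N$ on. They are $K$-bounded, and all the mappings fix $p$. Denote their weighted average at time $n$ by $W_n$. For $n\in I_j$, put

$$x_n^*=X_n+2Z_n=(y_n+2v_j,\,G_n,\,2g_n),$$

and take $x_0=x_0^*$ and $u=(0,G_0,U)$. Then $R^2=O(H^\eta)=O(N^{\tau\eta})$.

By (4) and (16), $P_{C_0}x_n^*=X_n$. Together with (15), this gives

$$W_nx_n^*=x_n^*-(v_j,0,g_n).\tag{17}$$

Hence, for $n\in I_j$ and $n+1\in I_{j'}$,

$$x^*_{n+1}-a_nu-(1-a_n)W_nx_n^*=\big(2v_{j'}-2(1-a_n)v_j,\ \ G_{n+1}-G_n+a_n(G_n-G_0),\ \ 0\big).$$

This defect vanishes when $j'=0$. By Lemma 3.6(a), (b) and (12), the norms of the defects for $n<N$ add up to $O(\sum_j\sqrt{F_j})=O(\sqrt{F_M})$. Since each $W_n$ is nonexpansive,

$$\|x_N-x_N^*\|=O(\sqrt{F_M}).\tag{18}$$

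**Step 5: The last iterate.** The term of $\Phi_N$ that belongs to $C_0$ shows that

$$\Phi_N(x_N^*)\ge\|Z_N\|^2\ge\|J_M\|^2\ge\frac{\theta_0^2F_M^2}{\|E_M\|^2}\ge c_1F_M,$$

where $c_1>0$ is independent of $h_*$ and $N$. By (5) and (17), $\nabla\Phi_N(x_N^*)=(v_M,0,g_N)$. Convexity, (18) and Lemma 3.6(a) therefore give

$$\Phi_N(x_N)\ge c_1F_M-O\big(F_M/\sqrt{h_*}\big)-O\big(g_N\sqrt{F_M}\big).$$

Fix $h_*$ so large that the first error term is at most $c_1F_M/4$. We have $F_M\ge(2h_*)^{\eta-1}$ and $g_N\to0$. So, for all large $N$,

$$K\Phi(x_N)\ge\Phi_N(x_N)\ge\tfrac12c_1(2h_*)^{\eta-1}.$$

In particular $R>0$. Since $R^2=O(N^{\tau\eta})$, the theorem follows. □

## 4 Applications

We begin with the SFP. Let $C\subseteq\mathcal H$ and $Q_i\subseteq\mathcal H_i$ be closed convex subsets of Hilbert spaces, and let $A_i:\mathcal H\to\mathcal H_i$ be bounded and linear. Assume that some $p\in C$ satisfies $A_ip\in Q_i$ for all $i$. Put

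$$\Lambda=\max_i\|A_i\|^2,\qquad\varrho_i(x)=\operatorname{dist}(A_ix,Q_i).$$

**Theorem 4.1** *Let $\gamma>0$ with $\gamma\Lambda\le1$, let $x_0,u\in C$, and let the weights be $K$-bounded. Then the sequence*

$$x_{n+1}=a_nu+(1-a_n)P_C\Big(x_n-\gamma\sum_iw_{i,n}A_i^*(I-P_{Q_i})A_ix_n\Big)$$

*satisfies*

$$\gamma\sum_i\omega_i\varrho_i(x_N)^2\le5000\,R^2\,\bar a_N^{\Gamma(K)},\qquad N\ge2.$$

*If $K>1$ and $\{a_n\}$ has power type, then no larger exponent is valid for all such problems, even with a constant depending on $m$.*

*Proof* Write $x=x_n$ and $w_i=w_{i,n}$, and let $y=y_n$ be the projected point. Put $q_i=P_{Q_i}A_ix$, $s_i=A_ix-q_i$ and $s_i'=A_iy-q_i$. For $z\in C$, inequality (4) gives

$$\|y-z\|^2\le\|x-z\|^2-\|x-y\|^2-2\gamma\sum_iw_i\langle s_i,A_iy-A_iz\rangle.$$

By Lemma 2.1, $\langle s_i,A_iy-A_iz\rangle\ge\langle s_i,s_i'\rangle-\varrho_i(x)\varrho_i(z)$. Also $\|x-y\|^2\ge\gamma\sum_iw_i\|s_i-s_i'\|^2$ and $\|s_i'\|\ge\varrho_i(y)$. Hence

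$$\|y-z\|^2\le\|x-z\|^2-\gamma\sum_iw_i\big[\varrho_i(x)^2+\varrho_i(y)^2-2\varrho_i(x)\varrho_i(z)\big].$$

So (6) and (7) hold with $d_i=\sqrt{\gamma\omega_i}\,\varrho_i$, $t_{i,n}=w_{i,n}/\omega_i$ and $\sigma_1=\sigma_2=1$. Corollary 3.3 gives the estimate.

For $C=\mathcal H$, $A_i=I$ and $\gamma=1$, the iteration is algorithm (3) for projections. The last assertion therefore follows from Theorem 3.7(a). □

In [6], the *CQ* operators themselves are averaged, and the whole range $0<\gamma<2/\Lambda$ is allowed. This version also has a polynomial rate.

**Theorem 4.2** *Let $0<\gamma\Lambda<2$, and let $T_i$ be the operator (1) for $A_i$ and $Q_i$. For $x_0,u\in C$ and $K$-bounded weights, algorithm (3) satisfies*

$$\gamma\sum_i\omega_i\varrho_i(x_N)^2\le5000\,R^2\,\bar a_N^{\,(1-\gamma\Lambda/2)\Gamma(K)},\qquad N\ge2.$$

*The anchor may vary with $n$, provided it remains in $C$ and within distance $R$ of $p$.*

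*Proof* For $z\in C$, the nonexpansiveness of $P_C$ and Lemma 2.1 give

$$\|T_ix-z\|^2\le\|x-z\|^2-\gamma\big[(2-\gamma\Lambda)\varrho_i(x)^2-2\varrho_i(x)\varrho_i(z)\big].$$

Average over $i$, and apply Corollary 3.3 with $\sigma_1=2-\gamma\Lambda$, $\sigma_2=0$, and $d_i$, $t_{i,n}$ as in the preceding proof. □

To apply this to Theorem 4.4 of [6], regard $a_nu+d_ne_n$ in (2) as a single anchor term with coefficient $a_n+d_n$. If $b_n,c_n\ge\kappa>0$, then the normalized weights are $K$-bounded with $K=(1-\kappa)/\kappa$. The next result shows that the exponent must tend to zero with $\kappa$, even for two linear constraints.

**Proposition 4.3** *Let $L\ge2$ be an integer, and let $\{a_n\}$ have power type $\tau$. There is $c_0>0$ such that, for every large $N$, some finite-dimensional instance of Theorem 4.2 satisfies*

$$\varrho_1(x_N)^2\ge c_0N^{-10\tau/\log_2L}.$$

*This instance has $m=2$, $C=\mathcal H$, $Q_1=Q_2=\{0\}$, $\gamma=1$, $\Lambda\le1$, $R\le2$, and weights in $\{1/L,1-1/L\}$.*

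*Proof* Let $M$ be the largest integer with $4L^M\le N^\tau$. Choose a basis $v_0,\dots,v_M$ of $\mathbb R^{M+1}$ whose Gram matrix is tridiagonal, with diagonal entries $\frac12$ and adjacent entries $-\frac18$. Its eigenvalues lie in $[\frac14,\frac34]$.

Put $\lambda_k=L^{-k}$. Let the $k$th coordinate of $A_1x$ be $\sqrt{\lambda_k}\langle v_k,x\rangle$ for even $k$ and $0$ for odd $k$. Define $A_2$ with the parities exchanged. Let $p=0$, and determine $x_0=u$ by $\langle v_M,u\rangle=1$ and $\langle v_k,u\rangle=0$ for $k<M$. Then $R\le2$.

Write $r_k=\langle v_k,x\rangle$, and let $w_k$ be the current weight of the operator that involves $v_k$. Before anchoring, one step replaces $r_k$ by

$$\big(1-\tfrac12w_k\lambda_k\big)r_k+\tfrac18\big(w_{k-1}\lambda_{k-1}r_{k-1}+w_{k+1}\lambda_{k+1}r_{k+1}\big),$$

where missing terms are zero. So all $r_k$ remain nonnegative. Up to time $N$, induction gives $r_M\ge(1-\lambda_M/2)^N$ if $\alpha=0$, and $r_M\ge a_N/(a_N+\lambda_M)$ if $\alpha>0$. Both bounds stay away from zero, since $\lambda_M\le4LN^{-\tau}$.

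Divide the last $\sum_{k=1}^ML^k\le N^\tau/2$ steps into stages $k=M,\dots,1$ of lengths $L^k$. In stage $k$, choose $w_k=1-1/L$, so that $w_{k-1}\lambda_{k-1}=\lambda_k$. Apart from the factors $1-a_n$, the final value of $r_{k-1}$ in this stage is at least

$$L^k\cdot\frac{\lambda_k}{16}\Big(1-\frac{\lambda_k}2\Big)^{L^k-1}\ge\frac1{32}$$

times the initial value of $r_k$. The product of the factors $1-a_n$ over all stages is at least $1-\alpha$. Hence $\|A_1x_N\|$ is at least a positive constant times $32^{-M}\ge N^{-5\tau/\log_2L}$. □

We turn to maximal monotone operators. For constant weights and $a_n=0$, the mapping $W=\sum_iw_iJ^{A_i}$ is firmly nonexpansive. This gives the uniform rate

$$\sum_iw_i\|x_N-J^{A_i}x_N\|^2\le\langle x_N-Wx_N,x_N-p\rangle\le\frac{R^2}{\sqrt{N+1}}.$$

Allowing just two values for the weight, however close they are, destroys every such estimate.

**Theorem 4.4** *Let $0<b'<b''<1$, and let $\{a_n\}$ have power type. There is $c_0>0$, depending only on $b'$ and $b''$, with the following property. For every large $N$, there are skew-symmetric matrices $A,B$, a unit vector $x_0=u$, and weights $b_n\in\{b',b''\}$ such that the sequence*

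$$x_{n+1}=a_nu+(1-a_n)\big(b_nJ^Bx_n+(1-b_n)J^Ax_n\big)$$

*satisfies $\|x_N-J^Ax_N\|+\|x_N-J^Bx_N\|\ge c_0$.*

*Proof* Let $\ell$ be a large integer, and let $M$ be the largest integer with $2^M\ell\le N^\tau/100$. For $0\le k<M$, put $\ell_k=2^k\ell$ and $\lambda_k=\pi/(2\ell_k)$. On $\mathbb R^{M+1}$, define

$$R_ke_k=\lambda_ke_{k+1},\qquad R_ke_{k+1}=-\lambda_ke_k,$$

and let $R_k$ vanish on the other basis vectors. Determine $A$ and $B$ from

$$b'B+(1-b')A=R':=\sum_{k\text{ even}}R_k,\qquad b''B+(1-b'')A=R'':=\sum_{k\text{ odd}}R_k.$$

They are skew-symmetric, and $\|A\|,\|B\|\le1$ when $\ell$ is large.

Let $W'$ and $W''$ be the averages of the resolvents with weights $b'$ and $b''$. We have $J^A=I-A+J^AA^2$, and similarly for $B$. Neighbouring $\lambda_k$ differ by a factor of $2$. Hence, for unit vectors $x\in\operatorname{span}\{e_k,e_{k+1}\}$,

$$\|W'x-e^{-R'}x\|+\|W''x-e^{-R''}x\|\le C_1\lambda_k^2,\tag{19}$$

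where $C_1$ depends only on $b'$ and $b''$.

Take $x_0=u=e_M$. One of $R',R''$ annihilates $e_M$. Use the corresponding weight until time $N-\sum_k\ell_k$. By (19) and nonexpansiveness, the iterate is then within $C_1\lambda_{M-1}^2\min\{N,1/a_N\}$ of $e_M$. For fixed $\ell$, this distance is $O(N^{-\tau})$.

Next, for $k=M-1,\dots,0$, perform $\ell_k$ steps with weight $b'$ if $k$ is even and $b''$ if $k$ is odd. The corresponding exact rotations carry $e_{k+1}$ to $e_k$. The anchor coefficients in these steps add up to at most $1/50$. Therefore

$$\|x_N-e_0\|\le O(N^{-\tau})+\frac2{50}+C_1\sum_k\ell_k\lambda_k^2\le O(N^{-\tau})+\frac1{25}+\frac{C_1\pi^2}{2\ell}.$$

Fix $\ell$, depending only on $b'$ and $b''$, so that this is at most $\frac12$ for all large $N$. Since $Ax=(I+A)(x-J^Ax)$, we obtain

$$2\big(\|x_N-J^Ax_N\|+\|x_N-J^Bx_N\|\big)\ge\|R'x_N\|\ge\lambda_0|\langle x_N,e_0\rangle|\ge\lambda_0/2.$$

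This completes the proof. □

The operators in Theorem 4.4 are maximal monotone and have the common zero $0$. They depend on $N$, so there is no conflict with the strong convergence proved in [6]. For subdifferentials, on the other hand, a uniform rate does exist.

**Theorem 4.5** *Let $f_1,\dots,f_m$ be proper lower semicontinuous convex functions with a common minimizer $p$, and let the weights be $K$-bounded. Then algorithm (3) with $T_i=\operatorname{prox}_{f_i}$ satisfies*

$$\frac12\sum_i\omega_i\|x_N-T_ix_N\|^2\le\Phi(x_N)\le100\,R^2\,\bar a_N^{\,2/(K+1)},\qquad N\ge2.$$

*If $K>1$ and $\{a_n\}$ has power type, then no larger exponent is valid in the bound on $\Phi(x_N)$ for all such problems, even with a constant depending on $m$.*

*Proof* The first inequality follows from the definition of $\phi_i$, whose minimum is attained at $T_ix_N$. The second follows from (5) and Theorem 3.4. The last assertion is Theorem 3.7(b). □

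The equilibrium problem behaves like the zero point problem. For a skew-symmetric matrix $A$, the bifunction $f(x,y)=\langle Ax,y-x\rangle$ is continuous, monotone, affine in $y$, and zero on the diagonal. Its resolvent on the whole space, with parameter $1$, is $J^A$. So Theorem 4.4 applies without change to two monotone equilibrium problems.

Finally, Theorem 3.2 also covers sequential methods, in which most weights vanish at each step.

**Theorem 4.6** *Let $C_1,\dots,C_m$ be closed convex sets with a common point $p$, and let $x_{n+1}=P_{C_{i(n)}}x_n$. Suppose that each index occurs among any $g$ consecutive values of $i(n)$. Then, for $N\ge g$,*

$$\max_i\operatorname{dist}(x_N,C_i)\le10\,\|x_0-p\|\,\lfloor N/g\rfloor^{-1/(4g)}.$$

*Proof* Put $d=\max_i\operatorname{dist}(\cdot,C_i)$. Consider a block of $g$ steps from $x$ to $y$, with step lengths $s_1,\dots,s_g$, and let $r=\sum_js_j$. The block visits every set, so $r\ge d(x)$. Applying Lemma 2.1 at each step gives

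$$\|y-z\|^2\le\|x-z\|^2-\sum_js_j^2+2rd(z)\le\|x-z\|^2-\frac{r^2}g+2rd(z).$$

This is (7) for the single function $d$, with $K=1$, $\sigma_1=1/g$ and $\sigma_2=0$. Apply Theorem 3.2 to the last $\lfloor N/g\rfloor$ blocks, and note that $\|x_n-p\|$ is nonincreasing. □
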